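# ON THE TWO SAMPLE PIVOT UNDER ARBITRARY CROSS SAMPLE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

The pivot for comparing two means is known to be asymptotically standard Normal if the joint distribution of the standardized sample means has a spherically symmetric limit. We show that neither the symmetry nor the existence of the limit is needed. It is enough that, along proportional designs, this distribution be asymptotically unaffected by doubling the second sample. This condition is necessary and sufficient for the pivots of all contrasts of the two means to be asymptotically standard Normal. When it fails, only finitely many contrasts have that property, and every finite set occurs, for any two populations, under a stationary and ergodic joint law. In particular, convergence of the pivot does not imply joint asymptotic Normality of the sample means, which settles a question of Majumdar and Majumdar. The implication does hold for martingale differences and under strong mixing.

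**1. Introduction.** This note studies which forms of dependence between two random samples leave the usual large sample comparison of their means valid. Our only standing assumption is that, for $i=1,2$,

$$\{X_{i,j}:j\ge 1\}\text{ is an iid sequence with mean }\mu_i\text{ and variance }\sigma_i^2\in(0,\infty).\tag{1}$$

The two sequences live on one probability space and may depend on each other in any way. For $\alpha=(n_1,n_2)$, let $\bar X_i$ and $S_i^2$ be the sample mean and variance of $X_{i,1},\dots,X_{i,n_i}$. The textbook interval and test for $\mu_1-\mu_2$ treat

$$W_\alpha=\frac{(\bar X_1-\mu_1)-(\bar X_2-\mu_2)}{\sqrt{S_1^2/n_1+S_2^2/n_2}}\tag{2}$$

as having the standard Normal distribution $\Phi$. Write $F_\alpha$ for the law of $W_\alpha$, and $\lim_\alpha$ for the weak limit as $\min(n_1,n_2)\to\infty$. The procedure is justified for all designs when

$$\lim_\alpha F_\alpha=\Phi.\tag{3}$$

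Mukhopadhyay (2000, page 544) states this convergence for independent samples whose sizes have a finite positive limiting ratio. Let $H_\alpha$ be the joint law of the standardized means $\sqrt{n_i}(\bar X_i-\mu_i)/\sigma_i$. The main result of Majumdar and Majumdar (2017a, Proposition 3) is that (3) holds if $\lim_\alpha H_\alpha$ exists and is spherically symmetric. They note that this hypothesis amounts to

$$\lim_\alpha H_\alpha=\Phi\times\Phi.\tag{4}$$

The strongest converse we know of is Theorem 1 of Majumdar and Majumdar (2017b). It assumes that the pairs $(X_{1,j},X_{2,j})$ are independent, and shows that (3) and (4) are then both equivalent to Cesàro convergence to 0 of the correlations within pairs.

These papers leave several questions open. Remarks 3, 4, and 5 of the first ask whether (3) implies (4), whether (3) implies the corresponding statement for the sum of the means, and whether the statements for the difference and the sum together imply (4). The authors expect negative answers but have no counterexample. Remark 5 of the second asks whether independence of the pairs can be relaxed to $m$-dependence or to martingale differences.

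We answer these questions by considering all contrasts $\mu_1-c\mu_2$ at once. For $c\ne0$, let $F^c_\alpha$ be the law of

$$W^c_\alpha=\frac{(\bar X_1-\mu_1)-c(\bar X_2-\mu_2)}{\sqrt{S_1^2/n_1+c^2S_2^2/n_2}},\tag{5}$$

where a pivot with zero denominator is set to 0. Define the set of valid contrasts by

$$\mathcal V=\{c\ne0:\lim_\alpha F^c_\alpha=\Phi\}.\tag{6}$$

Thus (3) says that $1\in\mathcal V$, and the statement for the sum says that $-1\in\mathcal V$.

Proposition 1 shows that $\mathcal V$ is either finite or all of $\Re\setminus\{0\}$, and gives a necessary and sufficient condition for the latter. Proposition 2 shows that this condition is strictly weaker than (4). Proposition 3, the central construction, realizes every finite set as $\mathcal V$, so the possible sets of valid contrasts are completely determined. Propositions 4 and 5 extend the equivalence of (3) and (4) from independent pairs to a class that includes martingale differences and strongly mixing sequences. Section 2 states the results and then proves them. Appendix A.1 builds the random rearrangement behind Proposition 3, and Appendix A.2 lists the classical facts we use.

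**2. Results and Proofs.** Let $\mathfrak N$ be the set of positive integers, and let $\imath^2=-1$. Put

$$Z_{i,j}=\frac{X_{i,j}-\mu_i}{\sigma_i},\qquad T_{i,n}=\sum_{j=1}^nZ_{i,j},\qquad Y^{(i)}_n=\frac{T_{i,n}}{\sqrt n},\qquad \gamma_c=\frac{c\sigma_2}{\sigma_1}.$$

Then $H_\alpha$ is the law of $Y_\alpha=(Y^{(1)}_{n_1},Y^{(2)}_{n_2})$. Let $\psi_\alpha$ be its characteristic function, and let $\psi(u,v)=e^{-(u^2+v^2)/2}$. A *design with ratio* $\kappa\in[0,\infty]$ is a sequence of values of $\alpha$ along which $\min(n_1,n_2)\to\infty$ and $n_1/n_2\to\kappa$. Our first observation is that proportional designs decide membership in $\mathcal V$.

**Lemma 1** Let $c\ne0$ and $p,q\in\mathfrak N$. Then $\lim_nF^c_{pn,qn}=\Phi$ if and only if

$$\lim_n\psi_{pn,qn}(u,v)=\psi(u,v)\quad\text{whenever } v=-\gamma_c\sqrt{p/q}\;u.\tag{7}$$

Moreover, $c\in\mathcal V$ if and only if (7) holds for all $p,q\in\mathfrak N$.

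**Proposition 1** Under (1), the following are equivalent.

(a) $\psi_{pn,qn}-\psi_{pn,2qn}\to0$ pointwise as $n\to\infty$, for all $p,q\in\mathfrak N$.

(b) $\lim_nH_{pn,qn}=\Phi\times\Phi$ for all $p,q\in\mathfrak N$.

(c) $\mathcal V=\Re\setminus\{0\}$.

(d) $\mathcal V$ is infinite.

In particular, each of them implies (3).

**Corollary 1** If $\lim_\alpha H_\alpha$ exists, then it equals $\Phi\times\Phi$, and $\mathcal V=\Re\setminus\{0\}$.

**Remark 1** Corollary 1 removes spherical symmetry from Proposition 3 of Majumdar and Majumdar (2017a). Their Proposition 4 derives (4) from the existence of the limit together with $\{-1,1\}\subset\mathcal V$; the second hypothesis is therefore redundant. The next result shows that Proposition 1 also covers cases in which the limit does not exist. //

**Proposition 2** For any two populations as in (1), the sequences have a joint law under which $\mathcal V=\Re\setminus\{0\}$ but $\lim_\alpha H_\alpha$ does not exist. If the sequence of pairs $(X_{1,j},X_{2,j})$ is strictly stationary, however, the conditions of Proposition 1 are equivalent to (4).

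**Definition** A shift invariant law $\nu$ on a sequence space is *mixing in the ergodic theoretic sense* if $\nu(G\cap\vartheta^{-n}G')\to\nu(G)\nu(G')$ for all events $G,G'$, where $\vartheta$ is the shift. Such a law is ergodic.

**Proposition 3** Let two populations as in (1) and a finite, possibly empty, set $C\subset\Re\setminus\{0\}$ be given. There is a strictly stationary sequence of pairs $(X_{1,j},X_{2,j})$, mixing in the ergodic theoretic sense, whose coordinates are iid sequences from these populations and for which

$$\mathcal V=C.$$

For this sequence, $\{H_{n,n}\}$ has a limit point that is not bivariate Normal.

**Remark 2** With $C=\{1\}$, (3) holds, while both (4) and the statement for the sum fail. With $C=\{-1,1\}$, the pivots for the difference and the sum are both valid, and (4) still fails. This answers the three questions of Majumdar and Majumdar (2017a). The failure occurs already for equal sample sizes, and even when both populations are Normal. //

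**Remark 3** For a single bivariate law, the contrast between finitely and infinitely many Normal projections is known; see Hamedani and Tata (1975) and Manjunath and Parthasarathy (2012), and, for projections in general, Rényi (1952) and Bélisle, Massé, and Ransford (1997). From this literature we take Lemma A.3, and the device of perturbing a characteristic function by a multiple of a product of linear forms. The additional difficulty in Proposition 3 is that the line in (7) turns with the ratio of the sample sizes. One stationary law must serve all ratios and all scales while keeping each sample exactly iid. //

Let $\mathcal F_n=\sigma(X_{1,j},X_{2,j}:j\le n)$, with $\mathcal F_0$ trivial. The next result assumes that the joint past is of negligible use in predicting future sums:

$$\delta_m=\max_{i=1,2}\ \max_{0\le n\le m}\frac{E\,|E(T_{i,m}-T_{i,n}\mid\mathcal F_n)|}{\sqrt m}\longrightarrow0.\tag{8}$$

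If $(Z_{1,j},Z_{2,j})$ is a martingale difference sequence, and in particular if the pairs are independent, then $\delta_m=0$.

**Proposition 4** Under (1) and (8), the following are equivalent.

(a) (4) holds.

(b) (3) holds.

(c) For some $c\ne0$, $\lim_nF^c_{pn,qn}=\Phi$ for a set of pairs $(p,q)$ having infinitely many distinct ratios $p/q$.

(d) $\lim_nH_{n,n}=\Phi\times\Phi$.

Consequently, $\mathcal V$ is either empty or $\Re\setminus\{0\}$.

The proof rests on the following lemma, by which a change of design acts like a change of contrast.

**Lemma 2** Assume (1) and (8). Along any design with $n_1\le n_2$ and ratio $\kappa$,

$$\psi_{n_1,n_2}(u,v)-\psi_{n_1,n_1}(u,\sqrt\kappa\,v)\,e^{-(1-\kappa)v^2/2}\to0\quad\text{for all }(u,v).\tag{9}$$

For the last result, let $\rho_n$ be the correlation between $Y_n^{(1)}$ and $Y_n^{(2)}$, and let

$$\mathfrak a(g)=\sup\big\{|P(G\cap G')-P(G)P(G')|:\ n\ge1,\ G\in\mathcal F_n,\ G'\in\sigma(X_{1,j},X_{2,j}:j>n+g)\big\}$$

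be Rosenblatt's strong mixing coefficient.

**Proposition 5** Assume (1) and $\mathfrak a(g)\to0$. Then (8) holds, and the conditions of Proposition 4 are also equivalent to each of $\lim_n\rho_n=0$ and $\lim_nF_{n,n}=\Phi$.

**Remark 4** Proposition 5 requires no stationarity, no mixing rate, and no moment beyond the second. For independent pairs, $\rho_n$ is the Cesàro mean of the correlations within pairs, and we recover the criterion of Majumdar and Majumdar (2017b). For $m$-dependent pairs the same criterion holds once the lagged cross correlations are included, as they are in $\rho_n$.

For martingale differences, (3) and (4) remain equivalent by Proposition 4, but the correlation criterion fails. Take $X_{1,j}$ iid standard Normal and $X_{2,j}=\eta X_{1,j}$, where $\eta$ is a single independent fair sign. The pairs are martingale differences and all cross correlations vanish, yet $W_{n,n}=0$ with probability $1/2$. This answers Remark 5 of that paper. Conditions like (8) are familiar from conditional central limit theory for stationary sequences [Dedecker and Merlevède (2002)]. //

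We turn to the proofs. By compactness of $[0,\infty]$, a double limit may be verified along designs with a ratio. By the Central Limit Theorem (CLT), $\{H_\alpha\}$ is tight and each of its limits along a design has marginals $\Phi$. We also use

$$E\big(Y^{(i)}_k-Y^{(i)}_l\big)^2=2-2\sqrt{k/l}\qquad(k\le l).\tag{10}$$

<u>Proof of Lemma 1</u> Replacing $S_i^2$ by $\sigma_i^2$ in (5) gives

$$\widehat W^c_\alpha=\frac{Y^{(1)}_{n_1}-\gamma_c\sqrt{n_1/n_2}\;Y^{(2)}_{n_2}}{\sqrt{1+\gamma_c^2n_1/n_2}}.\tag{11}$$

The quotient $(S_1^2/n_1+c^2S_2^2/n_2)/(\sigma_1^2/n_1+c^2\sigma_2^2/n_2)$ is a convex combination of $S_1^2/\sigma_1^2$ and $S_2^2/\sigma_2^2$, so it tends to 1 in probability. Since $E(\widehat W_\alpha^c)^2\le2$, it follows that $W^c_\alpha-\widehat W^c_\alpha\to0$ in probability. (For $c=1$, this reduction is Lemma 1 of Majumdar and Majumdar (2017a).) The continuity theorem now gives the first assertion, and with it the necessity in the second.

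Suppose that (7) holds for all $p,q$, and take a design with ratio $\kappa$. If $\kappa$ is 0 or $\infty$, one coefficient in (11) tends to 0 and the other to $\pm1$, so the CLT applies.

If $0<\kappa<\infty$, fix $p,q$ and put $n=\lfloor n_2/q\rfloor$ and $\beta=(pn,qn)$. Then $qn/n_2\to1$ and $pn/n_1\to p/(q\kappa)$. By (10) and (11),

$$\limsup E\|Y_\alpha-Y_\beta\|^2\quad\text{and}\quad\limsup E(\widehat W^c_\alpha-\widehat W^c_\beta)^2\quad\text{tend to 0 as }p/q\to\kappa.\tag{12}$$

The law of $\widehat W^c_\beta$ tends to $\Phi$ for each choice of $p,q$. Hence so does the law of $\widehat W^c_\alpha$. □

<u>Proof of Proposition 1</u> Clearly (b) implies (a), and (c) implies (d). By Lemma 1, (b) implies (c).

Assume (d), fix $p,q$, and let $Q$ be a limit point of $\{H_{pn,qn}\}$. By Lemma 1, its characteristic function equals $\psi$ on the line in (7) for each $c\in\mathcal V$. These lines are distinct, so $Q=\Phi\times\Phi$ by Lemma A.3. This proves (b).

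Assume (a), and fix $p,q,u,v$. We use an averaging argument in the spirit of the mixing limit theorems of Rényi (1958). Put

$$\zeta=\exp\big(\imath uY^{(1)}_{pn}\big),\qquad \xi_j=\exp\big(\imath vY^{(2)}_{2^jqn}\big),\qquad \Xi=\frac1J\sum_{j=0}^{J-1}\xi_j.$$

For $j<l$, the variable $Y^{(2)}_{2^lqn}-2^{-(l-j)/2}Y^{(2)}_{2^jqn}$ is independent of $\xi_j$. The Cauchy–Schwarz inequality therefore gives $|\mathrm{Cov}(\xi_j,\xi_l)|\le|v|2^{-(l-j)/2}$. Summing, $E|\Xi-E\Xi|^2\le(1+5|v|)/J$.

Applying (a) to $(p,q),(p,2q),\dots$ shows that $E(\zeta\Xi)-\psi_{pn,qn}(u,v)\to0$ for fixed $J$. By the CLT, $E\zeta\,E\Xi\to\psi(u,v)$. Thus

$$\limsup_n|\psi_{pn,qn}(u,v)-\psi(u,v)|\le\sqrt{(1+5|v|)/J}.$$

Letting $J\to\infty$ proves (b). □

<u>Proof of Corollary 1</u> Existence of the limit gives condition (a) of Proposition 1, and condition (b) identifies the limit. □

<u>Proof of Proposition 2</u> For $k\ge1$, put $N_k=(2k)!$ and $N_k'=(2k+1)!$, and let

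$$I_k=\{N_k+1,\dots,2N_k\},\qquad I'_k=\{N'_k+1,\dots,2N'_k\}.$$

Generate $\sum_{j\in I_k}Z_{1,j}$ and $\sum_{j\in I'_k}Z_{2,j}$ by applying their quantile functions to one uniform variable. Then draw each group of summands from the conditional law of an iid sample given its sum. Do this independently for different $k$, and draw all remaining observations independently. Then (1) holds.

Fix $p,q$, and let $k$ be the largest index with $N'_k<qn$. Delete from $T_{1,pn}$ the terms indexed by $I_1\cup\dots\cup I_k$. There are at most $2N_k<2qn/(2k+1)=o(n)$ of them, and what remains is independent of $T_{2,qn}$. So condition (b) of Proposition 1 holds.

Now take $\alpha=(2N_k,2N_k')$. The quantile functions of the standardized sums over $I_k$ and $I'_k$ both converge to that of $\Phi$. These sums therefore converge jointly in law to $(Z,Z)$, with $Z$ standard Normal. They are independent of $(Y^{(1)}_{N_k},Y^{(2)}_{N_k'})$, whose law tends to $\Phi\times\Phi$ by the same deletion argument. Hence $H_\alpha$ tends to a bivariate Normal law with correlation $1/2$, and the double limit does not exist.

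For the second assertion, (4) trivially implies condition (b). Assume stationarity and condition (b). By (12), $H_\alpha\to\Phi\times\Phi$ along designs with ratio in $(0,\infty)$. By symmetry, it remains to treat ratio 0. The variables

$$\xi_j=\exp\big(\imath u(T_{1,(j+1)n_1}-T_{1,jn_1})/\sqrt{n_1}\big),\qquad j\ge0,$$

are iid. By stationarity,

$$\psi_\alpha(u,v)=E\Big[\xi_j\exp\big(\imath v(T_{2,jn_1+n_2}-T_{2,jn_1})/\sqrt{n_2}\big)\Big].$$

This differs from $E[\xi_j\exp(\imath vY^{(2)}_{n_2})]$ by at most $2|v|\sqrt{jn_1/n_2}$, which tends to 0. Averaging over $0\le j<J$ gives $\limsup|\psi_\alpha(u,v)-\psi(u,v)|\le J^{-1/2}$ for every $J$. □

<u>Proof of Proposition 3</u> We construct the standardized pairs, indexed by $\mathbb Z$, in the notation of Appendix A.1. There $\nu_0$ is the law under which the two sequences are independent, and $\mathcal K_L$ is a random rearrangement within blocks of length $L$. Put

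$$L_1=4,\qquad \Pi_k=L_1\cdots L_k,\qquad L_{k+1}=\Pi_k^5,\qquad \nu_k=\mathcal K_{L_1}\mathcal K_{L_2}\cdots\mathcal K_{L_k}\nu_0.$$

Thus the longest blocks are rearranged first.

*The limiting law.* By Lemma A.1(a), each $\nu_k$ belongs to $\mathcal J$. By parts (b) and (c) of that lemma,

$$\|\nu_{k+1}-\nu_k\|_M\le\|\mathcal K_{L_{k+1}}\nu_0-\nu_0\|_{M\Pi_k}\le KM\Pi_k^{-4}.$$

So the finite dimensional distributions converge in total variation. By Kolmogorov's theorem, their limits define a law $\nu$, and

$$\|\nu-\nu_k\|_M\le2KM\Pi_k^{-4}.\tag{13}$$

The law $\nu$ is stationary and has the required iid rows. If $G$ and $G'$ are cylinder events, then $G\cap\vartheta^{-n}G'$ depends on a number of sites that is bounded in $n$. By (13), its $\nu_k$-probability converges to its $\nu$-probability uniformly in $n$. Hence $\nu$ inherits the mixing property for cylinder events, and by approximation for all events.

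*Only one block length matters at a time.* Let $\psi_\alpha$ be computed under $\nu$, and fix $p,q,u,v$. For large $n$, define $k=k(n)$ by $\Pi_{k-1}^3<n\le\Pi_k^3$. By (13), replacing $\nu$ by $\nu_k$ changes $\psi_{pn,qn}(u,v)$ by at most $2K\max(p,q)/\Pi_k$, which tends to 0.

A sequence with law $\nu_k$ is obtained from one with law $\mathcal K_{L_k}\nu_0$ by rearranging each row. No entry moves more than $L_1+\dots+L_{k-1}\le\Pi_{k-1}$ places. A sum $T_{i,m}$ therefore changes by at most the sum of $|Z_{i,j}|$ over

$$j\in(-\Pi_{k-1},\Pi_{k-1}]\cup(m-\Pi_{k-1},m+\Pi_{k-1}].$$

This bound has expectation at most $4\Pi_{k-1}<4n^{1/3}=o(\sqrt n)$. So we may further replace $\nu_k$ by $\mathcal K_{L_k}\nu_0$. By the CLT under $\nu_0$, and with $\Delta_L$ as in Lemma A.2,

$$\psi_{pn,qn}(u,v)=\psi(u,v)+\Delta_{L_{k(n)}}(pn,qn;u,v)+o(1).\tag{14}$$

*Every $c\in C$ is valid.* Let $v=-\gamma_c\sqrt{p/q}\,u$. Every subsequence has a further subsequence along which $n/L_{k(n)}\to\theta\in[0,\infty]$. Apply Lemma A.2 with $s=p\theta$ and $t=q\theta$. If $\theta=0$ or $\max(s,t)\ge1$, the term $\Delta$ in (14) tends to 0. Otherwise its limit is a multiple of $R(u\sqrt s,v\sqrt t)$, which contains the factor

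$$\gamma_cu\sqrt s+v\sqrt t=0.$$

Thus (7) holds for all $p,q$, and $c\in\mathcal V$ by Lemma 1.

*No other $c$ is valid.* For $k\ge2$, take $n=L_k/2$, so that $k(n)=k$. When $s=1/2$ and $0<z<1/2$, the quantities in (17) are $\lambda=\lambda'=2\min(z,\frac12-z)>0$. Hence $\Gamma(z,\frac12,u)>0$ for $u\neq0$. By (14) and Lemma A.2, along these $n$,

$$\psi_{n,n}(u,v)\to\psi(u,v)+\epsilon\,\imath^d\,2^{-d/2}R(u,v)\int_0^{1/2}\Gamma(z,\tfrac12,u)\,\Gamma(z,\tfrac12,v)\,dz.\tag{15}$$

If $c\notin C\cup\{0\}$, the last term is nonzero at $(1,-\gamma_c)$, so (7) fails for $p=q=1$. Therefore $\mathcal V=C$.

Finally, the last term of (15) is $O(u^2v^2)$ at the origin and is not identically zero. A bivariate Normal law with marginals $\Phi$ has characteristic function $\psi(u,v)e^{-\rho uv}$, and no value of $\rho$ is compatible with both facts. □

<u>Proof of Lemma 2</u> If $\kappa=1$, use (10). Otherwise $N=n_2-n_1\to\infty$. Put

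$$V_\alpha=\exp\Big(\imath uY^{(1)}_{n_1}+\imath v\frac{T_{2,n_1}}{\sqrt{n_2}}\Big),\qquad B_\alpha(t)=\frac{T_{2,n_1+\lfloor Nt\rfloor}-T_{2,n_1}}{\sqrt N}\quad(0\le t\le1).$$

By Lemma A.4(a) and tightness, every subsequence has a further subsequence along which $(V_\alpha,B_\alpha)$ converges in law to some $(V,B)$, where $B$ is a standard Brownian motion.

Let $0\le s_1\le\dots\le s_l\le s<t\le1$, and let $h$ be continuous with $|h|\le1$. The variable $h(V_\alpha,B_\alpha(s_1),\dots,B_\alpha(s_l))$ is $\mathcal F_{n_1+\lfloor Ns\rfloor}$-measurable. Hence

$$\big|E\big[h(V_\alpha,B_\alpha(s_1),\dots,B_\alpha(s_l))\,(B_\alpha(t)-B_\alpha(s))\big]\big|\le\delta_{n_1+\lfloor Nt\rfloor}\sqrt{n_2/N}\to0.$$

The integrands are bounded in $L^2$, so the corresponding expectation for $(V,B)$ is 0. Thus $B$ is a continuous martingale for the filtration $\sigma(V,B(s):s\le t)$, and its quadratic variation is $t$. By Lemma A.4(b), $B(1)$ is independent of $V$. Consequently,

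$$\psi_\alpha(u,v)=E\big[V_\alpha\exp\big(\imath v\sqrt{N/n_2}\,B_\alpha(1)\big)\big]\to(EV)\,e^{-(1-\kappa)v^2/2}.$$

Since $EV_\alpha\to EV$ and $|EV_\alpha-\psi_{n_1,n_1}(u,\sqrt\kappa v)|\le|v|\,|\sqrt{n_1/n_2}-\sqrt\kappa|$, (9) follows. □

<u>Proof of Proposition 4</u> By Corollary 1, (a) implies (b), and (b) trivially implies (c). Lemma 2, together with its version for the interchanged samples, shows that (d) implies (a).

Assume (c). Interchanging the samples replaces $c$ by $1/c$ and changes at most the sign of the pivot. We may therefore suppose that infinitely many of the ratios $\kappa=p/q$ are at most 1. Let $H_{m,m}\to Q$ along a subsequence, and let $\widehat Q$ be the characteristic function of $Q$.

For one of these pairs $(p,q)$, put $n=\lfloor m/p\rfloor$. By (10), $H_{pn,pn}\to Q$ as well. Combining (7) and (9),

$$\widehat Q(u,-\gamma_c\kappa u)\,e^{-(1-\kappa)\kappa\gamma_c^2u^2/2}=e^{-(1+\kappa\gamma_c^2)u^2/2}.$$

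That is, $\widehat Q(u,-\gamma_c\kappa u)=\psi(u,-\gamma_c\kappa u)$ for all $u$. Distinct ratios give distinct lines, so $Q=\Phi\times\Phi$ by Lemma A.3. This proves (d).

If $\mathcal V$ is nonempty, then (c) holds, hence so does (a), and Corollary 1 gives the final assertion. □

<u>Proof of Proposition 5</u> Fix $g\in\mathfrak N$ and $b>0$. For $n\le m$, let $U=(T_{i,m}-T_{i,\min(n+g,m)})/\sqrt m$, and let $V$ be the sign of $E(U\mid\mathcal F_n)$. Then $EU=0$ and $EU^2\le1$. Truncating $U$ at level $b$ and using Lemma A.4(d),

$$E|E(U\mid\mathcal F_n)|=\mathrm{Cov}(V,U)\le4b\,\mathfrak a(g)+2/b.$$

Hence $\delta_m\le\sqrt{g/m}+4b\,\mathfrak a(g)+2/b$. Letting $m$, then $g$, then $b$ tend to infinity gives (8).

By Lemma A.4(a), every subsequence of the processes $m^{-1/2}(T_{1,\lfloor mt\rfloor},T_{2,\lfloor mt\rfloor})$, $0\le t\le1$, has a further subsequence converging in law to a continuous process with Brownian coordinates. Consider the increments over $l$ consecutive intervals, and delete the first $\lfloor\sqrt m\rfloor$ summands from each. This does not affect the limit. The joint distribution function of the shortened increments is within $l\,\mathfrak a(\lfloor\sqrt m\rfloor)$ of the product of their distribution functions. The limit process thus has independent increments, and is Gaussian by Lemma A.4(c).

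Along this subsequence, $H_{m,m}$ therefore tends to a bivariate Normal law with marginals $\Phi$ and some correlation $\rho$. The variables $(Y_m^{(i)})^2$ are uniformly integrable, since they have mean 1 and converge in law to a variable with mean 1. Hence $Y_m^{(1)}Y_m^{(2)}$ is uniformly integrable, and $\rho_m\to\rho$. By (11), $F_{m,m}$ tends to the centered Normal law with variance $1-2\gamma_1\rho/(1+\gamma_1^2)$.

Each of the statements $H_{n,n}\to\Phi\times\Phi$, $\rho_n\to0$, and $F_{n,n}\to\Phi$ is thus equivalent to $\rho=0$ for every such subsequence. □

*A.1. A random rearrangement.* Block constructions on a hierarchy of scales have produced stationary counterexamples to the CLT under tuplewise independence [Bradley and Pruss (2009), Weakley (2012)]. Here each row must stay fully iid. We achieve this with two fair coins whose correlation depends on the data, as in the nonsignalling correlations of Popescu and Rohrlich (1994).

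Let $\pi_i$ be the law of $Z_{i,1}$. Let $\mathcal J$ be the set of stationary laws on $(\Re^2)^{\mathbb Z}$ that are mixing in the ergodic theoretic sense and under which row $i$ is iid with law $\pi_i$. Let $\nu_0\in\mathcal J$ have independent rows. For laws $\nu,\nu'$, let $\|\nu-\nu'\|_M$ be the supremum of $|\int h\,d\nu-\int h\,d\nu'|$ over measurable complex $h$ with $|h|\le1$ that depend on at most $M$ sites of $\mathbb Z$. The sites need not be consecutive.

Fix the set $C$ of Proposition 3, let $d=|C|$, and write

$$R(u,v)=\prod_{c\in C}(\gamma_cu+v)=\sum_{r=0}^db_ru^rv^{d-r},$$

with $R=1$ if $C$ is empty. Let $\varphi$ be the standard Normal density, let $\chi(z)=\pi^{-1/2}e^{-z^2}$, and put $h_r=(-1)^r\chi^{(r)}/\varphi$. Each $h_r$ is a polynomial times $e^{-z^2/2}$, so it is bounded and Lipschitz. Integration by parts gives

$$\int h_r(z)e^{\imath uz}\varphi(z)\,dz=(\imath u)^re^{-u^2/4}.\tag{16}$$

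Let $L$ be a positive multiple of 4. For $x\in\Re^L$, let $\Sigma_1,\dots,\Sigma_4$ be the sums of the coordinates in its four consecutive quarters. Define

$$A=\frac{\Sigma_1+\Sigma_2+\Sigma_3+\Sigma_4}{\sqrt L},\qquad D=\frac{\Sigma_2-\Sigma_1}{\sqrt{L/2}},\qquad D'=\frac{\Sigma_3-\Sigma_4}{\sqrt{L/2}},$$

$$g_r(x)=h_r(A)\sin D\,\sin D',\qquad f(x,y)=\epsilon\sum_{r=0}^db_r\,g_r(x)\,g_{d-r}(y).$$

Here $\epsilon>0$ is chosen, independently of $L$, so that $|f|\le1$. Let $\tau$ exchange the first two quarters of $x$, and let $\tau'$ exchange the last two. Both maps preserve $\pi_i^L$ and change the sign of every $g_r$.

To *shuffle* a block $(x,y)\in\Re^L\times\Re^L$, draw $(e_1,e_2)\in\{0,1\}^2$ with probabilities

$$\tfrac14\big(1+(-1)^{e_1+e_2}f(x,y)\big)=\tfrac14\big(1+f(\tau^{e_1}x,\tau^{e_2}y)\big),$$

and replace $(x,y)$ by $(\tau^{e_1}x,\tau^{e_2}y)$. The left side shows that each $e_i$ is a fair coin, whatever $(x,y)$ is. The right side and a change of variables show that an input with law $\pi_1^L\times\pi_2^L$ yields an output with density $1+f$ relative to that law.

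To place the blocks, take a stationary Markov chain indexed by $\mathbb Z$, with states $0,1,\dots,L$. From $a<L$ it moves to $a+1$, and from $L$ it moves to 0 or 1 with equal probability. The chain is irreducible and aperiodic, and each nonzero state has probability $1/(L+\frac12)$. Call each run of sites with states $1,\dots,L$ a block.

Given a law $\nu$, draw a sequence of pairs from $\nu$ independently of the chain. Shuffle all blocks, conditionally independently, and leave the sites in state 0 alone. Let $\mathcal K_L\nu$ be the law of the result.

**Lemma A.1** There is a constant $K$, independent of $L$ and $M$, such that for $\nu,\nu'\in\mathcal J$:

(a) $\mathcal K_L\nu\in\mathcal J$;

(b) $\|\mathcal K_L\nu-\mathcal K_L\nu'\|_M\le\|\nu-\nu'\|_{LM}$;

(c) $\|\mathcal K_L\nu_0-\nu_0\|_M\le KM/L$.

<u>Proof of Lemma A.1</u> (a) Fix $i$. Given the input and the chain, the coins $e_i$ of the different blocks are iid and fair. The permutation applied to row $i$ is therefore independent of the input, and the row remains iid with law $\pi_i$.

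The output is a shift equivariant function of three independent stationary processes: the input, the chain, and iid uniform variables that generate the coins at the first site of each block. Each of the three is mixing, and products and factors of mixing systems are mixing.

(b) Condition on the chain. The output at $M$ given sites is a randomized function of the input at those sites and in the blocks containing them. These are at most $LM$ sites.

(c) Let $I\subset\{1,\dots,L\}$ and $x\sim\pi_i^L$. Obtain $x^*$ from $x$ by independently resampling the coordinates in $I$. Then $E(g_r(x^*)\mid x_I)=Eg_r(x)=0$. The resampling changes each of $A,D,D'$ by at most $2\sqrt{|I|/L}$ in $L^2$. Since $g_r$ is a fixed Lipschitz function of these three variables,

$$E|E(g_r(x)\mid x_I)|\le E|g_r(x)-g_r(x^*)|\le K'\sqrt{|I|/L},$$

with $K'$ independent of $L$ and $I$.

Under $\mathcal K_L\nu_0$, given the chain, the restriction of a shuffled block to $I$ has density

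$$1+\epsilon\sum_rb_r\,E(g_r(x)\mid x_I)\,E(g_{d-r}(y)\mid y_I).$$

Its $L^1$ distance from 1 is at most $K|I|/L$, where $K=\epsilon K'^2\sum_r|b_r|$. Given the chain, the blocks and the sites in state 0 are independent. Summing the bound over the blocks that meet the $M$ sites proves (c). □

For $0<s<1$ and $0\le z\le1-s$, let $l_1,\dots,l_4$ be the lengths of the intersections of $[z,z+s]$ with the four quarters of $[0,1]$. Put

$$\lambda=\sqrt{2/s}\,(l_2-l_1),\qquad\lambda'=\sqrt{2/s}\,(l_3-l_4),\tag{17}$$

$$\Gamma(z,s,u)=\exp\big(-1-u^2/2+su^2/4\big)\sinh(\lambda u)\sinh(\lambda'u).$$

**Lemma A.2** Let $\Delta_L(n_1,n_2;u,v)$ be the value of $\psi_{n_1,n_2}(u,v)$ under $\mathcal K_L\nu_0$ minus its value under $\nu_0$. Suppose that $L\to\infty$, $n_1/L\to s$, and $n_2/L\to t$, where $s,t\in[0,\infty]$. If $s=t=0$ or $\max(s,t)\ge1$, then $\Delta_L\to0$. If $s,t\in(0,1)$, then

$$\Delta_L(n_1,n_2;u,v)\to\epsilon\,\imath^d\,R(u\sqrt s,v\sqrt t)\int_0^{1-\max(s,t)}\Gamma(z,s,u)\,\Gamma(z,t,v)\,dz.\tag{18}$$

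<u>Proof of Lemma A.2</u> Let $I_i=\{1,\dots,n_i\}$. Given the chain, the characteristic function is a product over the blocks and the sites in state 0. The factor of a block $\Lambda$ is its factor under $\nu_0$ plus

$$\epsilon\sum_rb_r\,E\Big[g_r(x)\exp\Big(\frac{\imath u}{\sqrt{n_1}}\sum_{j\in I_1\cap\Lambda}x_j\Big)\Big]\,E\Big[g_{d-r}(y)\exp\Big(\frac{\imath v}{\sqrt{n_2}}\sum_{j\in I_2\cap\Lambda}y_j\Big)\Big],$$

where $x\sim\pi_1^L$ and $y\sim\pi_2^L$ are indexed by $\Lambda$.

Suppose that $I_i\not\subset\Lambda$. Then $I_i\cap\Lambda$ is empty or is an interval containing an end of $\Lambda$. So one of the two halves of $\Lambda$ is either contained in $I_i$ or disjoint from it. The sum over $I_i\cap\Lambda$ is thus invariant under $\tau$ or $\tau'$. Since that map changes the sign of every $g_r$, the expectations for row $i$ vanish.

Only a block containing both $I_1$ and $I_2$ can therefore contribute. Averaging over the state $a+1$ of the chain at site 1 gives the exact formula

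$$\Delta_L=\frac{\epsilon}{L+\frac12}\sum_{a=0}^{L-\max(n_1,n_2)}\ \sum_{r=0}^db_r\,G_{1,r}(a,n_1,u)\,G_{2,d-r}(a,n_2,v),\tag{19}$$

where an empty sum is 0 and

$$G_{i,r}(a,m,u)=\int g_r(x)\exp\Big(\frac{\imath u}{\sqrt m}\sum_{j=a+1}^{a+m}x_j\Big)\,d\pi_i^L(x).$$

These integrals are uniformly bounded. If $\max(s,t)\ge1$, the outer sum in (19) has $o(L)$ terms, so $\Delta_L\to0$. If $s=t=0$, Lemma A.1(c) gives the same conclusion.

Now let $m/L\to s\in(0,1)$ and $a=\lfloor zL\rfloor$, with $0<z<1-s$. Put $Y=m^{-1/2}\sum_{j=a+1}^{a+m}x_j$. By the Lindeberg CLT, $(A,D,D',Y)$ converges in law to a centered Normal vector with unit variances. In the limit, $A,D,D'$ are independent, and their covariances with $Y$ are $\sqrt s,\lambda,\lambda'$. Thus, in the limit,

$$Y=\sqrt s\,A+\lambda D+\lambda'D'+Y^\perp,$$

where $Y^\perp$ is independent of $(A,D,D')$ and has variance $1-s-\lambda^2-\lambda'^2$. For standard Normal $D$,

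$$E\big(e^{\imath wD}\sin D\big)=\imath\,e^{-(1+w^2)/2}\sinh w.$$

Multiplying the four independent factors and using (16), we get

$$G_{i,r}(\lfloor zL\rfloor,m,u)\to-(\imath u\sqrt s)^r\,\Gamma(z,s,u).$$

Write (19) as the integral of a step function of $z$. Bounded convergence then gives (18), because

$$\sum_rb_r(\imath u\sqrt s)^r(\imath v\sqrt t)^{d-r}=\imath^dR(u\sqrt s,v\sqrt t).\qquad\square$$

*A.2. Classical results.* The first lemma is a case of the theorem of Hamedani and Tata (1975); we include the short argument.

**Lemma A.3** Let $Q$ be a law on $\Re^2$ with marginals $\Phi$. If its characteristic function equals $\psi$ on infinitely many lines through the origin, then $Q=\Phi\times\Phi$.

<u>Proof of Lemma A.3</u> All moments of $Q$ are finite. For each $m$, the homogeneous polynomial $\int(ux+vy)^m\,d(Q-\Phi\times\Phi)$ in $(u,v)$ vanishes on infinitely many lines, so it is identically zero. Normal laws are determined by their moments, and the Cramér–Wold theorem finishes the proof. □

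**Lemma A.4**

(a) (Donsker) If $T_n$ are the partial sums of iid variables with mean 0 and variance 1, then $T_{\lfloor nt\rfloor}/\sqrt n$ converges in law in $D[0,1]$ to standard Brownian motion.

(b) (Lévy) A continuous $(\mathcal G_t)$-martingale starting at 0 with quadratic variation $t$ is a $(\mathcal G_t)$-Brownian motion. In particular, it is independent of $\mathcal G_0$.

(c) (Lévy) A continuous $\Re^2$-valued process that starts at 0 and has independent increments is Gaussian.

(d) (Ibragimov) If $U,V$ are bounded real variables and $|P(G\cap G')-P(G)P(G')|\le a$ for all $G\in\sigma(U)$ and $G'\in\sigma(V)$, then $|\mathrm{Cov}(U,V)|\le4a\|U\|_\infty\|V\|_\infty$.

<u>Proof of Lemma A.4</u> For (a), (b), and (c), see Kallenberg (2002, Theorems 14.9, 18.3, and 13.4). For (d), see Ibragimov (1962). □
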